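\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,cite,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
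\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bth}{\boldsymbol{\theta}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Unconditional Synchronization of Tokens\\ under Pre-LN and Peri-LN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deep Transformers, the directions of different tokens tend to merge. For the standard model of repeated self-attention, this synchronization is a theorem when layer normalization follows the residual connection. For Pre-LN and Peri-LN, the placements used in current models, the known theorem allows an exception in which the growth of some token stalls. It excludes the exception only for $n\le e^\beta$ tokens, where $\beta$ is the inverse temperature. In this paper, we remove this restriction. Under Pre-LN, and under Peri-LN with any positive stabilizing constant, almost every input synchronizes for all $n$, all $\beta\geq0$, and all dimensions $d\ge2$. With stabilizing constants, the same holds for discrete layers with any residual step size. The proof compares a forward estimate with a backward one. Hidden states grow at most linearly, so only polynomial volume is available to them, whereas a stalled token makes the Jacobian expand volume faster than any polynomial. We also determine the order of growth of every singular value of the Jacobian. Finally, we show that the stabilizing constant in Peri-LN is needed. Without it, synchronization holds in a larger range than was known, but for $\beta>0$ and large $n$ the flow breaks down on an open set of inputs.
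\end{abstract}

\section{Introduction}

Repeated self-attention makes tokens resemble one another, which limits the useful depth of a Transformer~\cite{dong}. The standard mathematical account treats the tokens as interacting particles and depth as time~\cite{sander,glpr}. Its central theorem says that, from almost every input, all tokens converge to one direction~\cite{markdahl,crmb,pry}. This is called \emph{synchronization}. The theorem concerns Post-LN, where layer normalization (LN) returns every token to the sphere after each layer.

Current architectures place LN elsewhere. Pre-LN normalizes the input of each module~\cite{xiong}, and Peri-LN also normalizes its output~\cite{kim}. In both cases the norm of a token is free to change, and it sets the speed at which that token turns. Karagodin, Ge, Polyanskiy, and Rigollet~\cite{kgpr} showed that, for almost every input, \emph{either} the tokens synchronize \emph{or} the growth rate of some token norm has lower limit zero. They excluded the second case for $n\le e^\beta$ tokens, where $\beta$ is the inverse temperature. In that range, the attention a token pays to itself outweighs any inward pull from the others. For longer contexts their theorem leaves synchronization open. Token norms can then shrink or stall, the tokens turn on unrelated time scales, and the usual convergence theory for gradient flows does not apply.

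In this paper, we settle the question with the stability analysis of Kan et al.~\cite{kan}. That work studies LN through a pair of estimates. In the \emph{forward} direction, normalized updates lie on an ellipsoid, so hidden states grow at most linearly in depth. In the \emph{backward} direction, the Jacobian of the network is a product of local sensitivities, and the sensitivity of LN is inversely proportional to the size of its input. The two estimates are used in~\cite{kan} to show that activations and gradients are not too large. We observe that together they prevent activations from being too \emph{small}. By the forward estimate, a bounded set of inputs occupies at most polynomial volume at depth $t$. By the backward estimate, volume expands at a rate comparable to the sum of the inverse token norms. Sublinear growth of even one token can therefore occur only on a null set.

Our results are the following; see also Table~\ref{tab:summary}.
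\begin{itemize}
\item We prove synchronization from almost every input for Pre-LN, and for Peri-LN with an arbitrarily small stabilizing constant in the output normalization. There is no condition on the number of tokens or the temperature (Theorem~\ref{thm:sync}).
\item We prove the same for discrete layers with stabilized LN and any residual step size. For tied positive semidefinite weights, we prove that every token grows linearly and that the directions converge to a second-order critical point of the interaction energy (Theorem~\ref{thm:growth}).
\item We find the long-depth behavior of both passes. Differences between tokens converge to nonzero limits. Exactly $d-1$ singular values of the Jacobian grow, and they grow linearly (Theorem~\ref{thm:rates}).
\item For Peri-LN without a stabilizing constant, we enlarge the known range of $n$. We then prove that no unconditional theorem is possible, because for large $n$ the flow ceases to exist on an open set of inputs (Theorem~\ref{thm:breakdown}).
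\end{itemize}

\begin{table}[t]
\centering
\caption{Numbers of tokens for which almost every input synchronizes. Here $\epsilon$ and $\eta$ are the stabilizing constants of the input and output normalizations.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Model & In~\cite{kgpr} & This paper\\
\midrule
Pre-LN flow & $n\le e^\beta$ & all $n$\\
Peri-LN flow, $\eta>0$ & not treated & all $n$\\
Discrete layers, $\epsilon,\eta>0$ & not treated & all $n$, all step sizes\\
Peri-LN flow, $\epsilon=\eta=0$ & $n\le e^\beta$ & the range \eqref{eq:range};\\
 & & breakdown for large $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Setup}\label{sec:setup}

This section fixes the model and states the problem precisely.

\paragraph{Notation}
A hidden state is a matrix $\bX=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$, with $d,n\ge2$. We write $\|\cdot\|$ for the Euclidean norm of vectors and states, and for the operator norm of linear maps. For a unit vector $\bu$, let $\bP_{\bu}=\bI-\bu\bu^\top$. The Jacobian of a map $f$ is $\nabla f$. ``Almost every'' refers to Lebesgue measure. Positive constants $c,C$ depend on the model and may change between lines. In asymptotic statements about one trajectory they may also depend on its input.

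\paragraph{Layer Normalization}
As in~\cite{kgpr}, we use RMSNorm~\cite{rms} scaled to unit length. We allow the stabilizing constant $\epsilon\ge0$ that implementations add to the denominator:
\begin{equation}
\LN_\epsilon(\bx)=\frac{\bx}{\rho(\bx)},\qquad \rho(\bx)=\sqrt{\|\bx\|^2+\epsilon}.
\end{equation}
Its output $\by$ lies in the unit ball, and its sensitivity is
\begin{equation}\label{eq:S}
\bS(\bx):=\nabla\LN_\epsilon(\bx)=\frac{\bI-\by\by^\top}{\rho(\bx)}.
\end{equation}
These are the two properties of LN on which~\cite{kan} is built. We write $\by_j=\LN_\epsilon(\bx_j)$, $\rho_j=\rho(\bx_j)$, $\bS_j=\bS(\bx_j)$, and $\bY=[\by_1,\dots,\by_n]$.

\paragraph{Self-Attention}
Following~\cite{sander,glpr,kgpr}, we consider one attention head with weights shared across layers, and no feedforward module. The query--key product and the value matrix both equal a symmetric positive semidefinite matrix $\bB$ of rank at least two. The standard model is $\bB=\bI$. For $\beta\ge0$, set
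\begin{equation}
w_{jk}=e^{\beta\by_j^\top\bB\by_k},\quad \bp_j=\sum_{k=1}^n w_{jk}\bB\by_k,\quad Z_j=\sum_{k=1}^n w_{jk}.
\end{equation}
The attention output of token $j$ is $\ba_j=\bp_j/Z_j$.

\paragraph{Pre-LN and Peri-LN}
The residual update $f=[f_1,\dots,f_n]$ has $f_j=\ba_j$ under Pre-LN and $f_j=\LN_\eta(\ba_j)$ under Peri-LN, where $\eta\ge0$. In both cases $f_j=\bp_j/N_j$, with
\begin{equation}
N_j=\begin{cases}Z_j,&\text{for Pre-LN},\\ \sqrt{\|\bp_j\|^2+\eta Z_j^2},&\text{for Peri-LN}.\end{cases}
\end{equation}
The map $f$ is bounded and analytic on the open set $\Omega$ where all $\rho_j$ and $N_j$ are positive.

\paragraph{Dynamics}
We study the flow and the discrete layers
\begin{align}
\dot\bX(t)&=f(\bX(t)),\label{eq:flow}\\
\bX(t+\Delta t)&=\bX(t)+\Delta t\, f(\bX(t)),\label{eq:layers}
\end{align}
with input $\bX(0)=\bX_0$. A solution of \eqref{eq:flow} means a classical solution in $\Omega$. For \eqref{eq:layers}, times are multiples of $\Delta t$, and integrands are constant between consecutive times. For \eqref{eq:flow}, we set $\Delta t=1$ when a time grid is needed. Let $T_t(\bX_0)=\bX(t)$, and let $\bJ(t)=\nabla T_t(\bX_0)$ be the input--output Jacobian. Boundedness of $f$ gives the forward estimate
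\begin{equation}\label{eq:forward}
\|\bX(t)\|\le\|\bX_0\|+Ct.
\end{equation}
For Peri-LN this is the bound behind~\cite[Theorem~4]{kan}. It holds here for Pre-LN as well, because the weights are fixed.

Our positive results cover three settings.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item The flow, with $\epsilon\ge0$, under Pre-LN or under Peri-LN with $\eta>0$.
\item The discrete layers, with any $\Delta t>0$ and $\epsilon>0$, under Pre-LN or under Peri-LN with $\eta>0$.
\item The Peri-LN flow with $\epsilon=\eta=0$, $\bB=\bI$, $\beta>0$, and
\begin{equation}\label{eq:range}
n-1<e^{\beta+1}\bigl(2d-4+\beta/2\bigr).
\end{equation}
\end{enumerate}

\paragraph{Energy}
We have $\bp_j=\nabla_{\by_j}E$ for the interaction energy
\begin{equation}
E(\bY)=\frac12\sum_{j,k=1}^n\int_0^{\by_j^\top\bB\by_k}e^{\beta s}\,ds.
\end{equation}
A \emph{second-order critical point} is a point of $(\Sph^{d-1})^n$ where the Riemannian gradient of $E$ vanishes and its Riemannian Hessian is negative semidefinite.

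\paragraph{The Synchronization Problem}
The tokens \emph{synchronize} if the solution exists for all $t\ge0$ and all directions $\bx_j(t)/\|\bx_j(t)\|$ converge to the same limit. For the flow with $\bB=\bI$ and $\epsilon=\eta=0$, \cite[Theorem~3.1]{kgpr} states that a Gaussian input almost surely either synchronizes or satisfies
\begin{equation}\label{eq:stall}
\min_j\,\liminf_{t\to\infty}\frac{d}{dt}\|\bx_j(t)\|=0.
\end{equation}
The problem is whether the alternative \eqref{eq:stall} can be dropped. It cannot be dropped for every input. For example, let $n-1=e^{2\beta}$, and place one token at a unit vector $\bu$ and the others at $-\bu$. Under Pre-LN the first token never moves.

\section{Backward Expansion of Volume}\label{sec:backward}

We first estimate the determinant of $\bJ(t)$. Define
\begin{equation}
M=\sum_{j=1}^n\frac{1}{\rho_jN_j},\qquad \cD=\sum_{j=1}^n\frac{\bp_j^\top\bS_j\bp_j}{N_j}.
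\end{equation}
In (S1) and (S2), $M$ is comparable to $\sum_j1/\rho_j$, so it is dominated by the smallest token. Along the flow, $\cD$ is the derivative of the energy. In every setting, $\int\cD\,dt$ is bounded independently of the input (Lemma~\ref{lem:dissipation}).

\begin{proposition}[Expansion of Volume]\label{prop:volume}
In (S1) and (S3),
\begin{equation}\label{eq:div}
\tr\nabla f\ge cM-C\cD\quad\text{on }\Omega.
\end{equation}
In (S2), there is $\delta_0>0$ such that the layer $T_{\Delta t}$ is injective on $\{\cD<\delta_0\}$, and on this set
\begin{equation}\label{eq:det}
\det\nabla T_{\Delta t}\ge e^{\Delta t(cM-C\cD)}.
\end{equation}
\end{proposition}

The positive term comes from the attention each token pays to itself. This term may be far too weak to push the token outward. However, by \eqref{eq:S} it contributes a positive multiple of $1/\rho_j$ to the trace, and the other tokens can offset this contribution only at a cost in energy. The proof is in Appendix~\ref{app:volume}.

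By \eqref{eq:forward}, the image of a ball of inputs has volume $\mathcal O(t^{nd})$. Comparing this with Proposition~\ref{prop:volume} gives our main estimate.

\begin{theorem}[Small Tokens Are Rare]\label{thm:rare}
In (S1)--(S3), for almost every input the solution exists for all $t\ge0$, and
\begin{equation}\label{eq:rare}
\int_0^tM(\bX(s))\,ds=\mathcal O(\log t)\quad\text{as }t\to\infty.
\end{equation}
\end{theorem}

The order is optimal, since \eqref{eq:forward} gives $M\ge c/t$ for large $t$.

\section{Forward Growth and Synchronization}\label{sec:forward}

We now turn the averaged estimate \eqref{eq:rare} into convergence of individual trajectories.

\subsection{Linear Growth of Every Token}

\begin{theorem}[Linear Growth]\label{thm:growth}
In (S1)--(S3), for almost every input there are nonzero vectors $\bv_1,\dots,\bv_n$ such that
\[
\bx_j(t)/t\to\bv_j\quad\text{for every }j.
\]
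The directions $\bv_j/\|\bv_j\|$ form a second-order critical point of $E$.
\end{theorem}

Thus the linear upper bound of~\cite{kan} is attained, up to constants, by every token. The proof in Appendix~\ref{app:growth} needs no pointwise lower bound on the norms. The distance traveled by the normalized tokens is at most $C(\int\cD)^{1/2}(\int M)^{1/2}$. Between depths $t$ and $t^2$, the \L ojasiewicz inequality bounds the first integral by $C(\log t)^{-r}$ with $r>1$, and \eqref{eq:rare} bounds the second by $C\log t$. The resulting distances are summable.

\subsection{Synchronization for Any Number of Tokens}

For $\bB=\bI$, all second-order critical points are known to be synchronized~\cite{markdahl,crmb,pry}. Let $\sigma=1$ under Pre-LN and $\sigma=(1+\eta)^{-1/2}$ under Peri-LN.

\begin{theorem}[Unconditional Synchronization]\label{thm:sync}
Let $\bB=\bI$. In (S1)--(S3), for almost every input there is a unit vector $\by_\star$ such that $\bx_j(t)/t\to\sigma\by_\star$ for every $j$. In particular, the tokens synchronize. For the flow, $\frac{d}{dt}\|\bx_j(t)\|\to\sigma$, so the alternative \eqref{eq:stall} has probability zero.
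\end{theorem}

The theorem also settles the Mix-LN case of~\cite[Theorem~3.1]{kgpr}. In the formulation of~\cite[Table~2]{kgpr}, Mix-LN moves the directions by the Post-LN flow for a fixed time, with the norms frozen, and then switches to Pre-LN. The first phase is a diffeomorphism of $(\R^d\setminus\{0\})^n$, so it preserves null sets.

\subsection{Sharp Dependence on Depth}

\begin{theorem}[Hidden States and Gradients]\label{thm:rates}
Let $\bB=\bI$. In (S1)--(S3), the following hold for almost every input as $t\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\bx_j(t)=\sigma t\by_\star+\mathcal O(\log t)$ and $\by_j(t)=\by_\star+\mathcal O(1/t)$. For $j\ne k$, the difference $\bx_j(t)-\bx_k(t)$ converges to a nonzero vector.
\item The largest $d-1$ singular values of $\bJ(t)$ lie between $ct$ and $Ct$. All the others lie between $c$ and $C$.
\end{enumerate}
\end{theorem}

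Hence the tokens themselves never merge. Their directions merge because a shared component grows while their differences freeze. In the backward pass, gradients with respect to the residual stream do not vanish, and they are amplified at most linearly in depth. Both theorems are proved in Appendix~\ref{app:sync}.

\section{The Stabilizing Constant in Peri-LN}\label{sec:exact}

It remains to discuss the Peri-LN flow with $\epsilon=\eta=0$, whose update is undefined when an attention output vanishes. Theorem~\ref{thm:sync} covers the range \eqref{eq:range}. This contains the range $n\le e^\beta$, because $e^\beta-1\le\beta e^\beta$, and it grows linearly with $d$. Some restriction on $n$ is unavoidable.

\begin{theorem}[Peri-LN without Stabilization]\label{thm:breakdown}
Consider the Peri-LN flow with $\bB=\bI$, $\epsilon=\eta=0$, $d\ge2$, and $\beta>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
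\item For every sufficiently large $n$, there is a nonempty open set of inputs in $\Omega$ from which some attention output reaches zero in finite time. Hence a Gaussian input synchronizes with probability less than one.
\item For every $n$, almost every input whose solution is global and satisfies $\liminf_{t\to\infty}\min_j\|\ba_j(t)\|>0$ synchronizes.
\end{enumerate}
\end{theorem}

By part~(i), the Peri-LN case of~\cite[Theorem~3.1]{kgpr} has to be read as conditional on global existence. By part~(ii), the singularity of the output normalization is the only obstruction to synchronization, up to a null set. The construction in Appendix~\ref{app:breakdown} makes this singularity attracting. A large group of slow tokens shapes the sensitivity of one attention output, and a few other tokens push that output to zero.

\section{Discussion}

Comparing forward growth with backward expansion shows that, for almost every input, no token lags behind the others in norm. This removes the exceptional case from the synchronization theorem for Pre-LN and for stabilized Peri-LN, and it carries the theorem over to discrete layers. Neither placement, and no constant residual step size, prevents the eventual collapse of directions in the standard model.

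The results are asymptotic, with constants that depend on the input, so they are compatible with long metastable phases. They concern a single head with tied weights, and they do not cover feedforward modules, causal masks, or discrete layers with $\epsilon=0$. For unstabilized Peri-LN outside \eqref{eq:range}, we do not determine the smallest $n$ at which breakdown occurs. We also do not treat generalized solutions after breakdown, or global solutions whose attention outputs come arbitrarily close to zero.

\newpage
\onecolumn
\appendices

\section{Related Work}

The particle model and its energy come from~\cite{sander,glpr}; see~\cite{rigollet,overview} for surveys. Synchronization of the Post-LN flow follows from~\cite{markdahl,crmb} for $d\ge3$ and from~\cite{pry} for $d=2$. We use their description of the critical points as Lemma~\ref{lem:landscape}. For discrete Post-LN layers, Altafini~\cite{altafini} classifies the equilibria and studies their stability.

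The closest work is~\cite{kgpr}. It introduced the Pre-LN and Peri-LN flows considered here, and it obtained polynomial rates for symmetric or already clustered inputs. We take from it the rescaling by $1/t$ and the plan of combining a \L ojasiewicz inequality with the instability of saddles. Its argument needs the ratios $\|\bx_j\|/t$ to stay away from zero, which is what we prove.

The pairing of a forward growth bound with the scaling of the LN sensitivity is due to~\cite{kan}, which does not study synchronization or lower bounds on hidden states. Upper bounds on the sensitivity of Pre-LN layers also appear in~\cite{emadi}. Deducing the behavior of almost every trajectory from the sign of a divergence is the idea of Rantzer's density criterion~\cite{rantzer}. Related volume arguments are used for learning in games~\cite{cheung,flokas}. Obtaining monotonicity of a discrete iteration from convexity is familiar from mean shift~\cite{cheng}, and the cone argument in Appendix~\ref{app:growth} is the standard one behind the center-stable manifold theorem~\cite{shub}.

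\section{Properties of Layer Normalization and of the Energy}\label{app:basic}

To treat $\epsilon=0$ and $\epsilon>0$ together, we lift each token to the unit sphere of $\R^{d+1}$ by $\bth(\bx)=(\bx,\sqrt\epsilon)/\rho(\bx)$. The first $d$ coordinates of $\bth_j=\bth(\bx_j)$ are $\by_j$. Thus $E$ defines an analytic function $\tilde E$ on $(\Sph^d)^n$. Set
\[
m_j=\frac1{\rho_jN_j},\qquad g_j=\bigl(\|\bp_j\|^2-\langle\bp_j,\by_j\rangle^2\bigr)^{1/2}.
\]
Projecting $(\bp_j,0)$ onto the tangent space at $\bth_j$ gives a vector of length $g_j$. Therefore
\begin{equation}\label{eq:mg}
M=\sum_jm_j,\qquad \cD=\sum_jm_jg_j^2,\qquad \|\operatorname{grad}\tilde E\|^2=\sum_jg_j^2 .
\end{equation}
In (S1) and (S2), each $N_j$ is a smooth positive function of $\bY$ on the compact product of unit balls. Hence $N_j$, $1/N_j$, and $\nabla_{\bY}N_j$ are bounded.

\begin{lemma}\label{lem:LN}
We have $\|\nabla\bth(\bx)\bu\|^2=\bu^\top\bS(\bx)\bu/\rho(\bx)$. If $\epsilon>0$, then for every $r>0$ there is $C$ such that, for all $\bx$ and all $\|\bz\|\le r$,
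\[
C^{-1}\rho(\bx)\le\rho(\bx+\bz)\le C\rho(\bx),\qquad C^{-1}\bS(\bx)\preceq\bS(\bx+\bz)\preceq C\bS(\bx).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\nabla\bth(\bx)\bu=\bP_{\bth}(\bu,0)/\rho$. The function $\rho$ is $1$-Lipschitz and at least $\sqrt\epsilon$, which gives its comparison. With $\|\bu\wedge\bx\|^2=\|\bu\|^2\|\bx\|^2-\langle\bu,\bx\rangle^2$, we have
\[
\bu^\top\bS(\bx)\bu=\frac{\|\bu\wedge\bx\|^2+\epsilon\|\bu\|^2}{\rho(\bx)^3},\qquad \|\bu\wedge(\bx+\bz)\|^2\le2\|\bu\wedge\bx\|^2+2r^2\|\bu\|^2 .
\]
This gives the upper bound on $\bS(\bx+\bz)$. Exchanging the two points gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:convex}
The energy $E$ is convex on $\R^{d\times n}$. Its Hessian $\bH$ has blocks
\begin{equation}\label{eq:H}
\bH_{jk}=w_{jk}\bigl(\bB+\beta\bB\by_k\by_j^\top\bB\bigr)+\mathbf 1_{j=k}\,\beta\sum_lw_{jl}\bB\by_l\by_l^\top\bB .
\end{equation}
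If $\|\by_j\|\le1$, then $\tr\bigl(\bH_{jj}(\bI-\by_j\by_j^\top)\bigr)\ge b$, where $b:=\tr\bB-\|\bB\|>0$.
\end{lemma}

\begin{proof}
Differentiating $\bp_j$ gives \eqref{eq:H}. The second derivative of $E$ in the direction $[\bu_1,\dots,\bu_n]$ is
\[
\sum_{j,k}w_{jk}\bu_j^\top\bB\bu_k+\frac\beta2\sum_{j,k}w_{jk}\bigl(\bu_j^\top\bB\by_k+\by_j^\top\bB\bu_k\bigr)^2 .
\]
The matrix $(w_{jk})$ is the entrywise exponential of a positive semidefinite matrix, so it is positive semidefinite by the Schur product theorem. Hence both sums are nonnegative. Finally, $\bH_{jj}\succeq w_{jj}\bB\succeq\bB$ and $\bI-\by_j\by_j^\top\succeq0$. The trace is therefore at least $\tr\bB-\by_j^\top\bB\by_j\ge b$, and $b>0$ because $\bB$ has rank at least two.
\end{proof}

\begin{lemma}\label{lem:dissipation}
In (S1)--(S3), every solution satisfies, for times $s\le t$,
\[
E(\bY(t))-E(\bY(s))\ge c\int_s^t\cD,\qquad \|\bth_j(t)-\bth_j(s)\|\le C\int_s^t\sqrt{\cD M},
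\]
with constants independent of the input. In particular, $\int_0^t\cD\le C$.
\end{lemma}

\begin{proof}
For the flow, $\dot\by_j=\bS_j\bp_j/N_j$. Thus $\frac{d}{dt}E=\cD$ and $\|\dot\bth_j\|=m_jg_j\le\sqrt{\cD M}$. For one discrete layer, the increment of $\by_j$ is $\Delta t\,\bar\bS_j\bp_j/N_j$, where $\bar\bS_j$ is the average of $\bS$ along the step. Steps have bounded length, so $\bar\bS_j\succeq c\bS_j$ by Lemma~\ref{lem:LN}. By convexity, $E$ increases by at least $\Delta t\sum_j\bp_j^\top\bar\bS_j\bp_j/N_j\ge c\,\Delta t\,\cD$. Lemma~\ref{lem:LN} also bounds the increment of $\bth_j$ by $C\Delta t\,m_jg_j$. Sum over the layers. The last claim holds because $E$ is bounded on the product of unit balls.
\end{proof}

\section{Expansion of Volume}\label{app:volume}

We first prove the local bounds \eqref{eq:div} and \eqref{eq:det}, and then integrate them over the inputs.

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
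\textbf{Step 1 (the flow in (S1)).} The $j$th diagonal block of $\nabla f$ has trace
\begin{equation}\label{eq:block}
m_j\Bigl[\tr\bigl(\bH_{jj}(\bI-\by_j\by_j^\top)\bigr)-\bigl\langle\nabla_{\by_j}\log N_j,(\bI-\by_j\by_j^\top)\bp_j\bigr\rangle\Bigr]\ge m_j(b-Cg_j)\ge m_j\Bigl(\frac b2-Cg_j^2\Bigr).
\end{equation}
Here we used Lemma~\ref{lem:convex} and $\|(\bI-\by_j\by_j^\top)\bp_j\|\le g_j$. Summing over $j$ gives \eqref{eq:div}.

\textbf{Step 2 (the flow in (S3)).} Now $N_j=\|\bp_j\|$. For any fixed $\delta>0$, estimate \eqref{eq:block} remains valid where $\|\bp_j\|\ge\delta$. The same block also equals $m_j\bP_{f_j}\bH_{jj}\bP_{\by_j}$. We show that $\tr(\bP_{\bu}\bH_{jj}\bP_{\by_j})>0$ for all unit vectors $\bu$ whenever $\bp_j=0$. By compactness, this trace is then at least some $c>0$ whenever $\|\bp_j\|\le\delta$, for a small $\delta$, and \eqref{eq:div} follows.

Write $\by_k=s_k\by_j+\bq_k$ with $\bq_k\perp\by_j$, and let $\alpha=\langle\bu,\by_j\rangle$. Since $\langle\bu,\bq_k\rangle^2\le(1-\alpha^2)\|\bq_k\|^2$,
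\[
\langle\bP_{\bu}\by_k,\bq_k\rangle=\|\bq_k\|^2-\langle\bu,\bq_k\rangle^2-\alpha s_k\langle\bu,\bq_k\rangle\ge\alpha^2\|\bq_k\|^2-|\alpha s_k|\|\bq_k\|\ge-\frac{s_k^2}4\ge-\frac{|s_k|}4 .
\]
The equation $\bp_j=0$ gives $\sum_{k\ne j}s_ke^{\beta s_k}=-e^\beta$. Moreover, $|s|e^{\beta s}\le1/(e\beta)$ for $s<0$. Hence $\sum_{k\ne j}|s_k|e^{\beta s_k}\le2(n-1)/(e\beta)-e^\beta$. By \eqref{eq:H},
\[
\tr(\bP_{\bu}\bH_{jj}\bP_{\by_j})=e^\beta(d-2+\alpha^2)+\beta\sum_{k\ne j}e^{\beta s_k}\langle\bP_{\bu}\by_k,\bq_k\rangle\ge e^\beta\Bigl(d-2+\frac\beta4\Bigr)-\frac{n-1}{2e},
\]
which is positive by \eqref{eq:range}.

\textbf{Step 3 (the determinant in (S2)).} Let $\bN=\diag(N_j\bI)$ and $\bL=\diag(\bS_j/N_j)$. Let $\bG$ have $j$th block row $\bp_j(\nabla_{\bY}\log N_j)^\top$. Then
\begin{equation}\label{eq:Df}
\nabla f=\bN^{-1}(\bH-\bG)\diag(\bS_j).
\end{equation}
Permuting factors cyclically gives
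\[
\det\nabla T_{\Delta t}=\det(\bI+\bK-\bR),\qquad \bK=\Delta t\,\bL^{1/2}\bH\bL^{1/2},\qquad \bR=\Delta t\,\bL^{1/2}\bG\bL^{1/2}.
\]
By Lemma~\ref{lem:convex}, $\bK\succeq0$ and $\tr\bK\ge\Delta t\,bM$. Also $\|\bL^{1/2}\bG\|\le C\sqrt{\cD}$ and $\|\bL\|\le M$, so $\|\bR\|\le C\sqrt{\cD M}$. Since $\epsilon>0$, the function $M$ is bounded. Thus $\|\bR\|\le1/2$ when $\cD<\delta_0$ and $\delta_0$ is small. In that case
\[
\det(\bI+\bK-\bR)=\det(\bI+\bK)\det\bigl(\bI-(\bI+\bK)^{-1}\bR\bigr)\ge(1+\Delta t\,bM)(1-\|\bR\|)^{nd}\ge e^{cM-C\sqrt{\cD M}}.
\]
Young's inequality gives \eqref{eq:det}.

\textbf{Step 4 (injectivity in (S2)).} Suppose $T_{\Delta t}(\bX)=T_{\Delta t}(\bX')$ and $\cD(\bX)<\delta_0$. Primes denote quantities at $\bX'$. The differences $\bu_j=\bx_j-\bx_j'=-\Delta t(f_j-f_j')$ are bounded. Hence $\by_j-\by_j'=\bar\bS_j\bu_j$, where the average $\bar\bS_j$ of $\bS$ along the segment satisfies $0\prec\bar\bS_j\preceq C\bS_j$. We have
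\[
N_j'\bu_j+\Delta t(\bp_j-\bp_j')=\Delta t\,(1-N_j'/N_j)\,\bp_j .
\]
Take the inner product with $\by_j-\by_j'$, sum over $j$, and put $q=\sum_j\bu_j^\top\bar\bS_j\bu_j$. By convexity of $E$, the left side is at least $cq$. On the right, $|1-N_j'/N_j|\le C\|\bY-\bY'\|\le C\sqrt q$ because $\|\bar\bS_j\|\le\epsilon^{-1/2}$. Cauchy--Schwarz gives $|\bp_j^\top\bar\bS_j\bu_j|\le C\sqrt{\cD(\bX)q}$. Therefore $cq\le C\sqrt{\delta_0}\,q$. For small $\delta_0$ this forces $q=0$, so $\bX=\bX'$.
\end{proof}

\begin{lemma}\label{lem:null}
In (S1)--(S3), the preimage of a null set under $T_t$ is null. For almost every input, $\bJ(t)$ is invertible whenever it is defined.
\end{lemma}

\begin{proof}
For the flow, $T_t$ is a diffeomorphism from its open domain onto its image. In (S2), Lemma~\ref{lem:dissipation} gives $\cD(\bX(t))\to0$ along every trajectory. Thus $\{\cD<\delta_0\}$ is nonempty, and the analytic function $\det\nabla T_{\Delta t}$ is not identically zero. Outside its zero set, which is null, $T_{\Delta t}$ is a local diffeomorphism. Both claims follow by induction on the number of layers.
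\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Write $I(t)=\int_0^tM$.

\textbf{Step 1 (global existence).} Only the flow needs an argument. Liouville's formula, \eqref{eq:div}, and Lemma~\ref{lem:dissipation} give
\begin{equation}\label{eq:liouville}
\det\bJ(t)\ge c\,e^{cI(t)} .
\end{equation}
Suppose a solution has finite lifetime $\tau$. It is Lipschitz, so it has a limit $\bX(\tau)\notin\Omega$. If some $\rho_j$ vanishes there, then $\rho_j(t)\le C(\tau-t)$. Otherwise we are in (S3), some $\bp_j$ vanishes there, and $N_j(t)\le C(\tau-t)$. In both cases $I(t)\to\infty$, so $\det\bJ(t)\to\infty$ as $t\to\tau$.

The complement of $\Omega$ is covered by countably many compact sets whose $\delta$-neighborhoods have volume $\mathcal O(\delta)$. This is clear for the subspaces $\{\bx_j=0\}$. Away from them, $\nabla_{\bx_j}\bp_j=\bH_{jj}\bS_j\ne0$ by Lemma~\ref{lem:convex}, so $\{\bp_j=0\}$ lies locally in a smooth hypersurface. Fix one such compact set $\Sigma$ and an integer $\ell$. Let $W$ be the set of inputs with $\tau\le\ell$ and $\bX(\tau)\in\Sigma$. By Tonelli's theorem and a change of variables,
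\[
\int_W\frac1\delta\int_{(\tau-\delta)_+}^\tau\det\bJ(t)\,dt\,d\bX_0=\frac1\delta\int_0^\ell\operatorname{vol}T_t\bigl(\{\bX_0\in W:t<\tau\le t+\delta\}\bigr)\,dt\le C\ell ,
\]
since each image lies within distance $C\delta$ of $\Sigma$. As $\delta\to0$, the integrand on the left tends to infinity at every point of $W$. By Fatou's lemma, $W$ is null. A countable union proves global existence for almost every input.

\textbf{Step 2 (comparison of volumes).} Fix an open ball $K$ of inputs. For the flow, let $K_t$ consist of the inputs in $K\cap\Omega$ with lifetime greater than $t$. In (S2), let $K_t$ consist of the inputs in $K$ with $\cD(\bX(s))<\delta_0$ for all $s<t$. In both cases $K_t$ is open, $T_t$ is injective on it, and \eqref{eq:liouville} holds there. By \eqref{eq:forward},
\[
\int_{K_t}e^{cI(t)}\,d\bX_0\le C\operatorname{vol}T_t(K_t)\le C_K(1+t)^{nd}.
\]
Let $t_i=2^i\Delta t$. By Markov's inequality, the inputs in $K_{t_i}$ with $e^{cI(t_i)}>2^{i(nd+1)}$ have measure $\mathcal O(2^{-i})$. By the Borel--Cantelli lemma, $I(t_i)=\mathcal O(i)$ for almost every input in $\bigcap_iK_{t_i}$. Since $I$ is nondecreasing, \eqref{eq:rare} holds for these inputs.

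For the flow, Step~1 and an exhaustion by balls finish the proof. In (S2), every trajectory eventually stays in $\{\cD<\delta_0\}$. An input that violates \eqref{eq:rare} is therefore mapped by some $T_s$ into the exceptional null set just found. Such inputs form a null set by Lemma~\ref{lem:null}.
\end{proof}

\section{Linear Growth and Convergence}\label{app:growth}

We use the \L ojasiewicz inequality~\cite{loj}. If $h$ is real analytic near a point $z_0$ of an analytic Riemannian manifold, then $\|\operatorname{grad}h\|\ge c|h-h(z_0)|^\alpha$ near $z_0$, for some $\alpha\in(0,1)$. Covering a compact level set $\{\tilde E=E_\infty\}$ by finitely many such neighborhoods, and increasing $\alpha$ if needed, we obtain $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:loj}
\|\operatorname{grad}\tilde E\|^2\ge c\,|\tilde E-E_\infty|^{1+\kappa}\quad\text{whenever $|\tilde E-E_\infty|$ is small enough.}
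\end{equation}
We write $\hat f$ for the update as a function of $\bY$, so that $f(\bX)=\hat f(\LN_\epsilon(\bX))$ with LN acting on columns.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
In Steps 1--3 we fix a global trajectory that satisfies \eqref{eq:rare}.

\textbf{Step 1 (decay of the energy gap).} The energy increases to a limit $E_\infty$. Let $h(t)=E_\infty-E(\bY(t))$ and $h_i=h(2^i\Delta t)$. For large $t$, \eqref{eq:forward} gives $m_j\ge c/t$. Then \eqref{eq:mg} and \eqref{eq:loj} give $\cD\ge c\,h^{1+\kappa}/t$. By Lemma~\ref{lem:dissipation},
\[
h_i-h_{i+1}\ge c\,h_{i+1}^{1+\kappa}\quad\text{for large }i.
\]
This implies $h_i=\mathcal O(i^{-1/\kappa})$. To see it, assume that all $h_i$ are positive, since otherwise there is nothing to prove. If $h_i\ge2h_{i+1}$, then $h_{i+1}^{-\kappa}-h_i^{-\kappa}\ge(2^\kappa-1)h_0^{-\kappa}$. Otherwise $h_{i+1}^{-\kappa}-h_i^{-\kappa}\ge\kappa h_i^{-1-\kappa}(h_i-h_{i+1})\ge c\kappa2^{-1-\kappa}$. So $h_i^{-\kappa}$ grows at least linearly.

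\textbf{Step 2 (convergence of the normalized tokens).} Let $s_i=2^{2^i}\Delta t$. By Cauchy--Schwarz, Lemma~\ref{lem:dissipation}, Step~1, and \eqref{eq:rare},
\[
\int_{s_i}^{s_{i+1}}\sqrt{\cD M}\le C\sqrt{h(s_i)\,I(s_{i+1})}\le C\,2^{-i(1/\kappa-1)/2}.
\]
This is summable because $\kappa<1$. By Lemma~\ref{lem:dissipation}, each $\bth_j(t)$ converges. Hence $\bY(t)$ has a limit $\bY^*$.

\textbf{Step 3 (linear growth).} If $\rho_jN_j=o(t)$ for some $j$, then $I(t)/\log t\to\infty$, contrary to \eqref{eq:rare}. In view of \eqref{eq:forward}, this shows first that $N_j(\bY^*)>0$. Thus $\hat f$ is smooth near $\bY^*$, and $f_j\to\bv_j:=\hat f_j(\bY^*)$. Averaging gives $\bx_j(t)/t\to\bv_j$. If $\bv_j=0$, then again $\rho_jN_j=o(t)$. So $\bv_j\ne0$ and $\by_j^*=\bv_j/\|\bv_j\|$. At $\bY^*$ we have
\begin{equation}\label{eq:critical}
\bp_j=\lambda_j\by_j^*,\qquad \lambda_j=N_j\|\bv_j\|>0 .
\end{equation}
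Hence $\bY^*$ is a critical point of $E$ on $(\Sph^{d-1})^n$. With $\bP=\diag(\bP_{\by_j^*})$ and $\bLam=\diag(\lambda_j\bI)$, its Riemannian Hessian is the restriction of $\bP\bH\bP-\bLam$ to the range of $\bP$.

\textbf{Step 4 (linearization at a saddle).} Let $\bQ(t)=\bX(t)/t$ and $F_t(\bQ)=\hat f(\LN_{\epsilon/t^2}(\bQ))-\bQ$. The flow and the layers become, respectively,
\begin{equation}\label{eq:rescaled}
\dot\bQ=\frac1tF_t(\bQ),\qquad \bQ(t+\Delta t)=\bQ(t)+\frac{\Delta t}{t+\Delta t}F_t(\bQ(t)).
\end{equation}
Call a limit $\bQ^*=[\bv_1,\dots,\bv_n]$ from Step~3 a \emph{saddle} if the Riemannian Hessian at $\bY^*$ has a positive eigenvalue. Near $\bQ^*$, the maps $F_t$ converge in $C^1$ to $F_\infty(\bQ)=\hat f(\LN_0(\bQ))-\bQ$. Let $\bA=\nabla F_\infty(\bQ^*)$. On $\ker\bP$ we have $\bA=-\bI$. By \eqref{eq:critical}, $\bP\bG=0$. So by \eqref{eq:Df}, the diagonal block of $\bA$ on the range of $\bP$ is
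\[
\bN^{-1}(\bP\bH\bP-\bLam)\diag(\|\bv_j\|^{-1}\bI).
\]
This block is similar to $\bLam^{-1/2}(\bP\bH\bP-\bLam)\bLam^{-1/2}$. Thus $\bA$ has real spectrum, and at a saddle it has a positive eigenvalue.

\textbf{Step 5 (saddles attract a null set).} Fix a saddle. Split $\R^{d\times n}=V^+\oplus V^-$ into the generalized eigenspaces of $\bA$ for positive and for nonpositive eigenvalues. For a small $a>0$, there is an inner product that makes them orthogonal and satisfies $\langle\bU,\bA\bU\rangle\ge3a\|\bU\|^2$ on $V^+$ and $\langle\bU,\bA\bU\rangle\le a\|\bU\|^2$ on $V^-$. We use its norm in this step. Define
\[
q(\bU,\bU')=\langle\bU^+,\bU'^+\rangle-\langle\bU^-,\bU'^-\rangle,\qquad q(\bU)=q(\bU,\bU).
\]
Then $q(\bU,\bA\bU)\ge2a\,q(\bU)+a\|\bU\|^2$. Consequently,
\begin{equation}\label{eq:cone}
q(\bU,\bA'\bU)\ge2a\,q(\bU)+\tfrac a2\|\bU\|^2\quad\text{whenever }\|\bA'-\bA\|\le a/2 .
\end{equation}
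Choose an open ball $\mathcal B$ around $\bQ^*$ and a large $t_0$ such that $\|\nabla F_t-\bA\|\le a/2$ on $\mathcal B$ for $t\ge t_0$. Suppose two solutions of \eqref{eq:rescaled} stay in $\mathcal B$ for all $t\ge t_1$, where $t_1\ge t_0$, and let $\bU(t)$ be their difference. For the flow, \eqref{eq:cone} gives $\frac{d}{dt}q(\bU)\ge4a\,q(\bU)/t$. For the layers, with $s=\Delta t/(t+\Delta t)$ and $t_0$ large, it gives
\[
q(\bU(t+\Delta t))\ge(1+4as)\,q(\bU(t))+(as-Cs^2)\|\bU(t)\|^2\ge(1+4as)\,q(\bU(t)).
\]
In both cases, $q(\bU(t_1))>0$ would make $\bU$ unbounded. Hence $\|\bU^+(t_1)\|\le\|\bU^-(t_1)\|$. The positions at time $t_1$ of all such solutions thus lie in a Lipschitz graph over a subset of $V^-$. This graph is null because $V^+\ne\{0\}$. By Lemma~\ref{lem:null}, the corresponding inputs form a null set.

Countably many of the balls $\mathcal B$ cover the set of all saddles. A rescaled trajectory that converges to a saddle stays in one of these balls from some time $t_1\in\Delta t\,\mathbb N$ onward. A countable union of null sets completes the proof.
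\end{proof}

\section{Synchronization and Dependence on Depth}\label{app:sync}

We need the following known description of the energy landscape. For $d\ge3$ it is~\cite[Theorem~13]{markdahl}, in the form given in~\cite[Theorem~1 and Corollary~2]{crmb}. For $d=2$ it is proved in~\cite[Theorem~2.1, Corollary~3.3, and Section~5]{pry}; the case $\beta\le1$ is also~\cite[Corollary~5]{crmb}.

\begin{lemma}[\cite{markdahl,crmb,pry}]\label{lem:landscape}
Let $\bB=\bI$, $d\ge2$, and $\beta\ge0$. Every second-order critical point of $E$ on $(\Sph^{d-1})^n$ satisfies $\by_1=\dots=\by_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
By Theorem~\ref{thm:growth} and Lemma~\ref{lem:landscape}, for almost every input all $\by_j(t)$ converge to one unit vector $\by_\star$. Then $\ba_j\to\by_\star$ and $f_j\to\sigma\by_\star$, so $\bx_j(t)/t\to\sigma\by_\star$. For the flow, $\frac{d}{dt}\|\bx_j\|=\langle f_j,\bx_j\rangle/\|\bx_j\|\to\sigma$.
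\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Fix an input as in Theorem~\ref{thm:sync}. By Lemma~\ref{lem:null}, we may assume that at all times in $\Delta t\,\mathbb N$ the tokens are distinct and $\bJ(t)$ is invertible. All estimates below are for large $t$.

\textbf{(i).} Let $\omega=\max_{j,k}\|\by_j-\by_k\|$, so that $\omega\to0$. The outputs $\ba_j$ are the values at $\by_j$ of the single map
\[
\by\mapsto\frac{\sum_le^{\beta\langle\by,\by_l\rangle}\by_l}{\sum_le^{\beta\langle\by,\by_l\rangle}} .
\]
Its Jacobian is $\beta$ times the covariance matrix of a probability distribution on the $\by_l$, so it has norm at most $\beta\omega^2$. The map $\LN_\eta$ is Lipschitz near $\by_\star$, and $\|\bS\|\le C/t$ on the segment from $\bx_j$ to $\bx_k$. Hence
\begin{equation}\label{eq:freeze}
\|\by_j-\by_k\|\le\frac Ct\|\bx_j-\bx_k\|,\qquad \|f_j-f_k\|\le\frac{C\omega^2}t\|\bx_j-\bx_k\| .
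\end{equation}
Since $\omega\to0$, Gr\"onwall's inequality, in its continuous or discrete form, gives $\|\bx_j-\bx_k\|=\mathcal O(t^{1/2})$. Then $\omega=\mathcal O(t^{-1/2})$, so $\omega^2/t$ is integrable. Applying \eqref{eq:freeze} again from a late time shows that $\|\bx_j-\bx_k\|$ stays between two positive constants and that $\bx_j-\bx_k$ converges. In particular, $\omega=\mathcal O(1/t)$.

Let $\bu=\bx_1/\|\bx_1\|$. We have $\by_j=\bu+\mathcal O(1/t)$, so $f_j=\sigma\bu+\mathcal O(1/t)$. The part of $f_1$ parallel to $\bu$ does not turn $\bx_1$. Thus $\bu$ changes by $\mathcal O(t^{-2})$ per unit time, and $\bu=\by_\star+\mathcal O(1/t)$. This gives $\by_j=\by_\star+\mathcal O(1/t)$ and $f_j=\sigma\by_\star+\mathcal O(1/t)$. Integration gives the expansion of $\bx_j$.

\textbf{(ii).} Let $\bPi$ replace every column of $[\bu_1,\dots,\bu_n]$ by $\frac1n\sum_k\bP_{\by_\star}\bu_k$. It is an orthogonal projection of rank $d-1$. At $[\by_\star,\dots,\by_\star]$, changes of the softmax weights do not affect $\ba_j$ to first order, because all values coincide. So $\nabla\hat f$ acts there as $\sigma\bPi$ on perturbations whose columns are orthogonal to $\by_\star$. By (i) and \eqref{eq:S},
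\[
\nabla f(\bX(t))=\frac{\bPi}t+\bR(t),\qquad \|\bR(t)\|=\mathcal O(t^{-2}\log t).
\]
Fix a large $t_0$, and put $\tilde\bJ(t)=\bJ(t)\bJ(t_0)^{-1}$. If $\bR$ were zero, $\tilde\bJ(t)$ would equal $\bI-\bPi+(t/t_0)\bPi$, for the flow and for the layers. Since $\int_{t_0}^\infty\|\bR\|$ is small, Gr\"onwall's inequality and Liouville's formula, or the corresponding products over layers, give
\[
\tfrac12\|\bU\|\le\|\tilde\bJ(t)\bU\|\le\frac{2t}{t_0}\|\bU\|\quad\text{for all }\bU,\qquad |\det\tilde\bJ(t)|\le Ct^{d-1}.
\]
In the evolution of $\bPi\tilde\bJ(t)\bU/t$, the term $\bPi/t$ cancels exactly. Therefore
\[
\Bigl\|\frac{\bPi\tilde\bJ(t)\bU}t-\frac{\bPi\bU}{t_0}\Bigr\|\le\frac{2\|\bU\|}{t_0}\int_{t_0}^\infty\|\bR\|\le\frac{\|\bU\|}{2t_0}.
\]
So $\|\tilde\bJ(t)\bU\|\ge t\|\bU\|/(2t_0)$ on the range of $\bPi$, and the largest $d-1$ singular values are of order $t$. The others are at least $1/2$ and have bounded product, so they are bounded. Multiplication by the fixed invertible matrix $\bJ(t_0)$ preserves these orders.
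\end{proof}

\section{Breakdown of Peri-LN without Stabilization}\label{app:breakdown}

Here $\bB=\bI$ and $\epsilon=\eta=0$, so $f_j=\bp_j/\|\bp_j\|$. Along the flow,
\begin{equation}\label{eq:pdot}
\dot\bp_1=\frac{\bH_{11}\bP_{\by_1}f_1}{\|\bx_1\|}+\sum_{k\ge2}\frac{\bpsi_k}{\|\bx_k\|},\qquad \bpsi_k=w_{1k}(\bI+\beta\by_k\by_1^\top)\bP_{\by_k}f_k .
\end{equation}
We arrange for the first term to hold the direction of $\bp_1$ steady while the second drives its length to zero. A linear map is called \emph{stable} if all its eigenvalues have negative real part.

\begin{proof}[Proof of Theorem~\ref{thm:breakdown}(i)]
Fix unit vectors $\bv,\bu$ with $\langle\bv,\bu\rangle=1/2$. They will be the directions of $\bx_1$ and $\bp_1$. For a matrix $\bA$, let $\mathcal L(\bA)$ be the restriction of $\bP_{\bu}\bA\bP_{\bv}$ to $\bu^\perp$.

\textbf{Step 1 (a positive definite $\bA$ with $\mathcal L(\bA)$ stable).} Let $\be_1,\dots,\be_{d-2}$ be an orthonormal basis of $\{\bu,\bv\}^\perp$. Let $\bq$ be a unit vector in the span of $\bu,\bv$ with $\bq\perp\bu$, and let $\bq'=\bP_{\bv}\bq$. Then $(\be_1,\dots,\be_{d-2},\bq,\bq')$ is a basis of $\R^d$. Define a symmetric $\bA$ by
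\[
\be_i^\top\bA\be_k=i\,\mathbf 1_{i=k},\quad \be_i^\top\bA\bq'=1,\quad \bq^\top\bA\be_i=\alpha_i,\quad \bq^\top\bA\bq'=\alpha_0,\quad \bq^\top\bA\bq=\bq'^\top\bA\bq'=r .
\]
Computing in the orthonormal basis $(\be_1,\dots,\be_{d-2},\bq)$ of $\bu^\perp$, the characteristic polynomial of $\mathcal L(\bA)$ is
\[
\Bigl(\zeta-\alpha_0-\sum_{i=1}^{d-2}\frac{\alpha_i}{\zeta-i}\Bigr)\prod_{i=1}^{d-2}(\zeta-i).
\]
By partial fractions, we can choose real $\alpha_i$ for which it equals $(\zeta+1)^{d-1}$. For large $r$, the matrix $\bA$ is positive definite by the Schur complement criterion.

\textbf{Step 2 (a background distribution).} Write $\bA=\sum_l2\nu_l\bz_l\bz_l^\top$ with finitely many $\nu_l>0$ and unit vectors $\bz_l$ that span $\R^d$. Set
\[
\mu=\sum_l\nu_l\bigl(e^{-\beta\langle\bv,\bz_l\rangle}\delta_{\bz_l}+e^{\beta\langle\bv,\bz_l\rangle}\delta_{-\bz_l}\bigr),\qquad \Phi(\by)=\int e^{\beta\langle\by,\bz\rangle}\bz\,d\mu(\bz).
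\]
Then $\Phi(\bv)=0$, $\nabla\Phi(\bv)=\beta\bA$, and $\Phi(-\bv)=-2\sum_l\nu_l\sinh(2\beta\langle\bv,\bz_l\rangle)\bz_l$. We may assume $\bP_{\bv}\Phi(-\bv)\ne0$. Indeed, if it vanishes, add one term with $\bz_l=\bu$ and a weight small enough to keep $\mathcal L(\bA)$ stable. After multiplying $\bA$ by a positive number, we may also assume that $\mu$ is a probability measure.

\textbf{Step 3 (tokens that can push in every direction).} For a unit vector $\by$, let
\[
\bpsi(\by)=e^{\beta\langle\bv,\by\rangle}(\bI+\beta\by\bv^\top)\bP_{\by}\Phi(\by).
\]
We claim that $\langle\bxi,\bpsi(\cdot)\rangle$ takes both signs for every $\bxi\ne0$. For a unit vector $\be\perp\bv$ and small $s$,
\[
\bpsi(\bv\cos s+\be\sin s)=s\beta e^\beta\bP_{\bv}\bA\be+\mathcal O(s^2).
\]
Since $\bP_{\bv}\bA$ is invertible on $\bv^\perp$, this proves the claim if $\bP_{\bv}\bxi\ne0$. It remains to treat $\bxi=\bv$. Let $\be$ be the direction of $\bP_{\bv}\Phi(-\bv)$, and let $\by=-\bv\cos s+\be\sin s$. Then
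\[
\langle\bv,\bpsi(\by)\rangle=e^{-\beta\cos s}(1-\beta\cos s)\bigl(s\|\bP_{\bv}\Phi(-\bv)\|+\mathcal O(s^2)\bigr).
\]
The factor $1-\beta\cos s$ is even in $s$ and nonzero for small $s\ne0$. So the expression changes sign with $s$, which proves the claim.

By compactness, there are unit vectors $\by^{(1)},\dots,\by^{(\ell)}$ with $\bpsi(\by^{(i)})\neq0$ and
\begin{equation}\label{eq:span}
\max_i\,\langle\bxi,\bpsi(\by^{(i)})\rangle>0\quad\text{for every unit vector }\bxi .
\end{equation}
Property \eqref{eq:span} survives positive rescalings and small perturbations of these $\ell$ vectors. By separation, it implies that they generate $\R^d$ as a cone. Every vector is then a combination of them with strictly positive coefficients, as one sees by first subtracting their sum.

\textbf{Step 4 (a configuration with $\bp_1=0$).} Give token $1$ the direction $\bv$, and token $i+1$ the direction $\by^{(i)}$ for $1\le i\le\ell$. Distribute the remaining tokens over the atoms of $\mu$, in proportions that converge to $\mu$ as $n\to\infty$. As a function of the positions $\bz$ of the atoms on the sphere, $\bp_1/n$ converges in $C^1$ to $\sum_{\bz}\mu_{\bz}e^{\beta\langle\bv,\bz\rangle}\bz$, where $\mu_{\bz}$ are the fixed masses. This limit vanishes at the given positions, and its derivative there is onto. Indeed, a vector $\bxi$ orthogonal to the range satisfies $\bP_{\bz}(\bxi+\beta\langle\bxi,\bz\rangle\bv)=0$ for each atom $\bz$. Adding the equations for $\bz_l$ and $-\bz_l$ gives $\bP_{\bz_l}\bxi=0$ for all $l$, so $\bxi=0$. By the implicit function theorem, we can move the atoms by $o(1)$ so that $\bp_1=0$ exactly.

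For these configurations, as $n\to\infty$,
\[
\bH_{11}/n\to\beta\bA,\qquad \bp_{i+1}/n\to\Phi(\by^{(i)})\ne0,\qquad \bpsi_{i+1}\to\bpsi(\by^{(i)})/\|\Phi(\by^{(i)})\| .
\]
Fix any $n$ so large that $\mathcal L(\bH_{11})$ is stable and $\bpsi_2,\dots,\bpsi_{\ell+1}$ satisfy \eqref{eq:span}. Choose $\gamma>0$ such that $\mathcal L(\bH_{11})+\gamma\bI$ is still stable. Set $\|\bx_1\|=1$. By Step~3, we can choose $\|\bx_2\|,\dots,\|\bx_{\ell+1}\|$ so that
\begin{equation}\label{eq:tune}
\sum_{k=2}^{\ell+1}\frac{\bpsi_k}{\|\bx_k\|}=-\bH_{11}\bP_{\bv}\bu-\gamma\bu .
\end{equation}

\textbf{Step 5 (a trapping region).} With $\bH_{11}$ frozen at this configuration, define $V(\be)=\bH_{11}\bP_{\bv}(\be-\bu)-\gamma\bu$ for unit vectors $\be$. The vector field $\bP_{\be}V(\be)$ on the sphere vanishes at $\bu$. Its linearization there is the stable map $\mathcal L(\bH_{11})+\gamma\bI$. A small sublevel set $\mathcal N$ of a quadratic Lyapunov function at $\bu$ therefore has the following property, for some $\delta>0$. Whenever $\|\bz\|\le\delta$, the field $\bP_{\be}(V(\be)+\bz)$ points strictly into $\mathcal N$ on its boundary, and $\langle\be,V(\be)+\bz\rangle\le-\gamma/2$ on $\mathcal N$.

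Since $\|\bpsi_k\|\le(1+\beta)e^\beta$ on $\Omega$, we can give the tokens $k>\ell+1$ norms so large that their total contribution to \eqref{eq:pdot} is at most $\delta/2$, also after a small perturbation. This completes the definition of a state $\bX^*$. By \eqref{eq:pdot}, \eqref{eq:tune}, and continuity, there is a closed ball $\mathcal B$ around $\bX^*$ on which no token vanishes and such that, on $\mathcal B\cap\Omega$,
\[
\dot\bp_1=V(f_1)+\bz\quad\text{with }\|\bz\|\le\delta,\qquad \dot f_1=\frac{\bP_{f_1}\dot\bp_1}{\|\bp_1\|},\qquad \frac{d}{dt}\|\bp_1\|=\langle f_1,\dot\bp_1\rangle .
\]

Consider the inputs in $\Omega$ that lie in a small open ball around $\bX^*$ and have $f_1$ in the interior of $\mathcal N$. They form an open set. It is nonempty for two reasons. First, $\bp_1$ is a submersion at $\bX^*$, because the range of its derivative contains $\bpsi_2,\dots,\bpsi_{\ell+1}$. So $\bp_1$ takes all small values near $\bX^*$. Second, $\Omega$ is dense by the covering in the proof of Theorem~\ref{thm:rare}, which did not use \eqref{eq:range}.

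While a solution from this set remains in $\mathcal B\cap\Omega$, the direction $f_1$ stays in $\mathcal N$, and $\|\bp_1\|$ decreases at rate at least $\gamma/2$. So the solution leaves $\mathcal B\cap\Omega$ by time $2\|\bp_1(0)\|/\gamma$. Its speed is $\sqrt n$, so it cannot reach the boundary of $\mathcal B$ by then if the ball of inputs is small enough. Hence it reaches a point of $\mathcal B\setminus\Omega$, where some attention output is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breakdown}(ii)]
In (S1), the proof of Theorem~\ref{thm:growth} used only that each $N_j$ is a smooth positive function of $\bY$. For each integer $\ell\ge1$, choose such functions with $N_j=\|\bp_j\|$ whenever $\|\bp_j\|\ge1/\ell$. By that proof and Lemma~\ref{lem:landscape}, the modified flow synchronizes outside a null set of inputs. Now consider a global Peri-LN solution with $\liminf_{t\to\infty}\min_j\|\ba_j\|>0$. Since $Z_j\ge1$, it satisfies $\|\bp_j(t)\|\ge1/\ell$ for all $j$ and $t$, for some $\ell$. It is therefore a solution of the $\ell$th modified flow. Taking the union of the null sets over $\ell$ proves the claim.
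\end{proof}

\end{document}
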